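\documentclass[12pt]{article}

\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rad}[1]{[\![#1]\!]}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bV}{\mathbf{Var}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Sharp conditions in the central limit theorem for the Laplace transform of a point process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

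\begin{abstract}
Francisci and Vidyashankar obtained a uniform central limit theorem (CLT) for the Laplace transform of a branching random walk with bounded displacements, and left general displacements open. We study how far this theorem extends when the parameter ranges over a compact set $K\subset\bbC^d$. A square integrable envelope implies the CLT for all point processes if and only if $K$ satisfies a covering condition of Nagel--Stein type. Real sets satisfy it, and discs do not. For convex bodies in $\bbC$ that are symmetric about both axes, we characterize the tail bounds on a tilted intensity measure that guarantee the CLT; for a disc the bound is $o(1/\log u)$. For axis-parallel rectangles and a bounded number of points, we give a necessary and sufficient condition on the intensity measure, valid under arbitrary dependence between the points. This extends Marcus's theorem on the empirical characteristic function. For every unbounded offspring law with finite variance, we show that no finite number of moment measures determines whether the CLT holds for the Fourier transform.
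\end{abstract}

\section{Introduction}
\label{section:introduction}

The Laplace transform of the intensity measure governs much of the behavior of a branching random walk. Its real values determine the growth and the speed of the population, and its complex values enter the additive martingales and local limit theorems of \citet{Biggins-1992}. It is therefore natural to estimate the transform uniformly over a set of real or complex parameters.

Let $Y=\sum_{j=1}^{L}\delta_{X_j}$ be a point process on $\R^d$, where $L$ is a positive integer-valued random variable. We call $Y$ a family, the $X_j$ displacements, and the law of $L$ the offspring law. For $\lambda\in\bbC^d$ put
\begin{equation*}
Z(\lambda)=\sum_{j=1}^{L}e^{\lambda\cdot X_j},\qquad m(\lambda)=\bE[Z(\lambda)],\qquad W_n=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-m),
\end{equation*}
where the $Z_i$ are independent and identically distributed (i.i.d.) copies of $Z$. Given a compact set $K\subset\bbC^d$, we say that \emph{the CLT holds on $K$} if $W_n$ converges in distribution in the space $C(K)$ of continuous functions.

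\citet{FV-2024} study empirical intensity measures over uniformly bounded classes of functions. They obtain the CLT on a real interval when $\bE[L^2]<\infty$ and the displacements are bounded, and apply it to Lotka--Nagaev and Harris-type estimators. Their concluding remarks raise the problem of general displacements under weaker moment conditions. When second moments are finite for all real parameters in a neighborhood of $\re K$, the process is Lipschitz and the CLT is routine. The difficult case is that in which $K$ reaches the boundary of the region of finite variance. This always happens for the Fourier transform of displacements without exponential moments.

The closest earlier results concern a single point, $L\equiv1$. Real intervals are treated by \citet{Csorgo-1982} and \citet{Feuerverger-1989}. On an imaginary interval one has the empirical characteristic function. Here \citet{Csorgo-1981} observed that the limiting Gaussian process may be discontinuous, and \citet{Marcus-1981} proved that its continuity is necessary and sufficient for the CLT; see also \citet{Fernique-1978} and \citet{Marcus-Pisier-1981}. For random clusters, \citet{Drees-2010} give general sufficient conditions in terms of entropy.

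Our first result characterizes the compact sets on which a square integrable envelope always implies the CLT. For $d=1$ the condition is a covering form of the cross-section condition under which \citet{Nagel-1984} extended Fatou's theorem. It fails for a disc, in analogy with the theorem of \citet{Littlewood-1927} on tangential limits. Our second result gives, for convex bodies in $\bbC$ symmetric about both axes, the exact tail bounds that restore the CLT. To our knowledge, both characterizations are new even for $L\equiv1$.

The other two results concern dependence within a family. On an axis-parallel rectangle, and for bounded $L$, we show that the intensity measure alone decides whether the CLT holds. The main step is a lower bound, which shows that cancellation between siblings cannot rescue the CLT. For any unbounded offspring law with finite variance, we construct two point processes with the same first $r$ moment measures, only one of which satisfies the CLT on an imaginary interval. The second process is also a counterexample to the general random entropy CLT stated as Theorem 2 of \citet{FV-2024}.

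Section \ref{section:main_results} states the main results and Section \ref{section:applications} gives applications. Section \ref{section:preliminary_results} contains the tools. The proofs are in Sections \ref{section:proofs_of_main_results} and \ref{section:proofs_of_other_results}, and Section \ref{section:concluding_remarks} lists two remaining questions.

\section{Main results}
\label{section:main_results}

Throughout, $K\subset\bbC^d$ is non-empty and compact, $\norm{\cdot}$ is the supremum norm on $K$, and $\mu=\bE[Y]$ is the intensity measure. Let
\begin{equation*}
h(x)\coloneqq\max_{\lambda\in K}\re(\lambda\cdot x),\qquad F\coloneqq\sum_{j=1}^Le^{h(X_j)}.
\end{equation*}
Thus $e^h$ is the envelope of the exponentials, and $\norm{Z}\le F$. Our moment assumption is the following.
\begin{enumerate}[label=(\textbf{H\arabic*})]
\item $\bE[F^2]<\infty$. \label{H1}
\end{enumerate}
For bounded displacements, \ref{H1} says that $\bE[L^2]<\infty$. If $d=1$ and $a,b$ are the extreme real parts of $K$, it says that $Z(a)$ and $Z(b)$ have finite variance. In that case it is necessary for the CLT as soon as $a,b\in K$. Under \ref{H1}, the finite dimensional distributions of $W_n$ converge to those of a centered complex-valued Gaussian process $W$, of which we take a separable version.

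For $x\in\R^d$, let $A_K(x)$ be the least number of closed discs of radius one that cover
\begin{equation}\label{cap}
\{\lambda\cdot x\,:\,\lambda\in K,\ \re(\lambda\cdot x)\ge h(x)-1\}\subset\bbC.
\end{equation}
A point process is \emph{mixed binomial} if its displacements are i.i.d.\ and independent of $L$.

\begin{theorem}\label{theorem:sets}
The CLT holds on $K$ for every point process satisfying \ref{H1} if and only if
\begin{equation}\label{covering_condition}
\sup_{x\in\R^d}A_K(x)<\infty.
\end{equation}
If \eqref{covering_condition} fails, there is a point process satisfying \ref{H1} for which $W$ is almost surely unbounded and $\norm{W_n}\to\infty$ in probability. If moreover $0\in K$, this process can be chosen mixed binomial, with any prescribed offspring law of finite variance.
\end{theorem}

Every real compact set satisfies \eqref{covering_condition}, with $A_K\equiv1$. For $d=1$, the condition says that the part of $K$ within distance $\sigma$ of either vertical supporting line can be covered by boundedly many discs of radius $\sigma$. A convex polygon without vertical sides qualifies. A disc does not, since there $A_K(x)$ grows like $\abs{x}^{1/2}$. Tangential approach is allowed if it is sparse: the set $[-1,0]\cup\{-4^{-2^k}+\ii2^{-2^k}:k\ge1\}$ satisfies \eqref{covering_condition}.

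We next ask what must be added to \ref{H1} when \eqref{covering_condition} fails. We consider the following sets.
\begin{enumerate}[label=(\textbf{H\arabic*})]\setcounter{enumi}{1}
\item $d=1$, and $K$ is convex, has non-empty interior, and is symmetric about the real and imaginary axes. \label{H2}
\end{enumerate}
Then $K=\{\theta+\ii t:\abs{\theta}\le R,\ \abs{t}\le w(R-\abs{\theta})\}$ for some $R>0$ and a continuous, concave, non-decreasing function $w$ on $[0,R]$. The relevant tail is that of the tilted intensity measure
\begin{equation}\label{tilted}
\nu\coloneqq\bE\Bigl[F\sum_{j=1}^Le^{h(X_j)}\delta_{X_j}\Bigr],
\end{equation}
which has total mass $\bE[F^2]$. For a non-increasing function $\tau\ge0$, $\sigma\ge0$ and $T>0$, define
\begin{equation*}
I_\tau(\sigma,T)\coloneqq\int_0^{\sqrt{\log_+(T/\sigma)}}\sqrt{\tau(e^{s^2}/T)}\,ds,\qquad J(\tau)\coloneqq\sup_{0<\sigma\le R}I_\tau(\sigma,w(\sigma)).
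\end{equation*}
The upper limit of integration is infinite when $\sigma=0$.

\begin{theorem}\label{theorem:tails}
Assume \ref{H2}, and let $\tau:[0,\infty)\to(0,1]$ be continuous and non-increasing with limit zero. The CLT holds on $K$ for every point process satisfying \ref{H1} and $\nu(\abs{x}>u)=O(\tau(u))$ if and only if
\begin{equation}\label{tail_condition}
\lim_{\epsilon\to0^+}J(\tau\wedge\epsilon)=0.
\end{equation}
If \eqref{tail_condition} fails, there is a mixed binomial counterexample, with any prescribed offspring law of finite variance, for which $W$ has no continuous version.
\end{theorem}

Corollary \ref{corollary:shapes} below evaluates \eqref{tail_condition} for the usual shapes. On rectangles we can go beyond tail bounds and treat each point process individually. Write $N(S,e,\epsilon)$ for the covering numbers of a pseudo-metric space $(S,e)$. For a finite measure $\kappa$ on $\R$ and a compact interval $S$, let
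\begin{equation*}
e_\kappa^2(s,t)\coloneqq\int\abs{e^{\ii sx}-e^{\ii tx}}^2\,\kappa(dx),\qquad \cE(\kappa,S)\coloneqq\int_0^\infty\sqrt{\log N(S,e_\kappa,\epsilon)}\,d\epsilon,
\end{equation*}
and $\cE(\kappa)\coloneqq\kappa(\R)^{1/2}+\cE(\kappa,[-1,1])$. Let $\mu^\circ\coloneqq\bE[Y/L]$ be the law of a displacement chosen uniformly from the family.

\begin{theorem}\label{theorem:rectangles}
Let $d=1$ and $K=[a,b]+\ii[-1,1]$, where $a\le b$, and assume \ref{H1}. \\
(i) If $\cE(\nu)<\infty$, then the CLT holds on $K$. \\
(ii) If $W$ is almost surely bounded on $K$, then $\cE(e^{2h}\mu^\circ)<\infty$. \\
(iii) If $L$ is bounded, then the following are equivalent: the CLT holds on $K$; $W$ is almost surely bounded on $K$; $\cE(e^{2h}\mu)<\infty$.
\end{theorem}

Other heights of the rectangle are obtained by scaling. For $L\equiv1$ and $a=b=0$, part (iii) is the theorem of \citet{Marcus-1981}. In that case the necessity of the entropy condition comes from Fernique's theorem, because $\bE[\abs{Z(\ii s)-Z(\ii t)}^2]$ depends only on $s-t$. This translation invariance is lost as soon as $L=2$. We recover it in (ii) by averaging copies of the Gaussian process with rotated phases.

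Our last theorem shows that the boundedness of $L$ in (iii) cannot be replaced by any tail condition that allows $L$ to be unbounded.

\begin{theorem}\label{theorem:example}
Let $K=\ii[-1,1]$ and $r\ge2$, and fix an offspring law with unbounded support and finite variance. There are point processes $Y$ and $Y'$ on $\R$ with this offspring law such that: \\
(i) given the family size, any $r$ or fewer displacements have the same joint law in $Y$ and in $Y'$; \\
(ii) the CLT holds on $K$ for $Y$; \\
(iii) for $Y'$, $\norm{\re W_n}\to\infty$ in probability along a subsequence.
\end{theorem}

By (i), the two processes have the same moment measures up to order $r$. In particular they have the same Gaussian process $W$, which is continuous by (ii).

\section{Applications}
\label{section:applications}

\subsection{Corners, discs, and vertical sides}

The tail bound required by Theorem \ref{theorem:tails} depends on how $K$ touches its vertical supporting lines.

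\begin{corollary}\label{corollary:shapes}
Assume \ref{H2} and let $\tau$ be as in Theorem \ref{theorem:tails}. \\
(i) If $w(\sigma)=O(\sigma)$, then \eqref{tail_condition} always holds. \\
(ii) If $w(\sigma)\asymp\sigma^\alpha$ with $0<\alpha<1$, then \eqref{tail_condition} holds if and only if $\tau(u)=o(1/\log u)$. \\
(iii) If $w(0)>0$, then \eqref{tail_condition} holds if and only if $\int_0^\infty\sqrt{\tau(e^{s^2})}\,ds<\infty$.
\end{corollary}

The integral in (iii) is the familiar one for random Fourier series and for the empirical characteristic function. For a mixed binomial process with $\bE[L^2]<\infty$ and displacement $X$, the measure $\nu$ is comparable to $e^{2R\abs{x}}\mu(dx)$. In this case the CLT holds on $[-R,R]$ if and only if $\bE[e^{2R\abs{X}}]<\infty$. It holds on the disc $\abs{\lambda}\le R$ if
\begin{equation*}
\bE[e^{2R\abs{X}}\bI_{\{\abs{X}>u\}}]=o(1/\log u),
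\end{equation*}
and here $o$ cannot be replaced by $O$.

\subsection{Branching random walks}

Start with one individual, and let each individual $v$ reproduce according to an independent copy of $Y$, with transform $Z_v$. Let $V_j$ be generation $j$ and $n_j=\abs{V_0}+\dots+\abs{V_j}$. The normalized errors of the Lotka--Nagaev and Harris-type estimators of \citet{FV-2024} are
\begin{equation*}
\hat W_j=\abs{V_j}^{-1/2}\sum_{v\in V_j}(Z_v-m),\qquad \tilde W_j=n_j^{-1/2}\sum_{l=0}^j\sum_{v\in V_l}(Z_v-m).
\end{equation*}

\begin{proposition}\label{proposition:tree}
Assume \ref{H1}, $\bE[L]>1$, and $\bE[L^2]<\infty$. If the CLT holds on $K$, then $\hat W_j$ and $\tilde W_j$ converge in distribution to $W$ in $C(K)$. If $W$ has no continuous version, then neither converges in distribution in $C(K)$.
\end{proposition}

For such offspring laws, the characterizations in Theorem \ref{theorem:sets} (when $0\in K$), Theorem \ref{theorem:tails}, and Theorem \ref{theorem:rectangles} (iii) therefore apply to both estimators.

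\subsection{Random metric entropy}

Let $\mu_n=n^{-1}\sum_{i=1}^nY_i$, and let $e_{n,2}$ be the $L^2(\mu_n)$ distance. Theorem 2 of \citet{FV-2024} asserts the uniform CLT over a uniformly bounded, suitably measurable class $\mathcal F$ whenever $\bE[L^2]<\infty$ and
\begin{equation}\label{random_entropy}
\lim_{\delta\to0^+}\limsup_{n\to\infty}\bE\Bigl[1\wedge\int_0^\delta\sqrt{\log N(\mathcal F,e_{n,2},\epsilon)}\,d\epsilon\Bigr]=0.
\end{equation}

\begin{proposition}\label{proposition:entropy}
Let $Y'$ be the process constructed in the proof of Theorem \ref{theorem:example}, and let $\mathcal F=\{\cos(t\,\cdot):\abs{t}\le1\}$. Then \eqref{random_entropy} holds, but the uniform CLT over $\mathcal F$ fails.
\end{proposition}

The measurability assumptions hold here by continuity in $t$. So the assertion fails for every unbounded offspring law with finite variance. The cause is the subgaussian bound in Lemma 4 of that paper: for $n=1$, $Y=2\delta_x$ and $f(x)-g(x)=1$, it would give $\cosh(2s)\le e^{s^2}$, which is false for small $s\ne0$. Their CLT for the Laplace transform with bounded displacements remains valid, by Theorem \ref{theorem:sets} and Proposition \ref{proposition:tree}.

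\section{Preliminary results}
\label{section:preliminary_results}

The letters $c,C$ denote positive constants that may change from line to line. Let $U$ be a random element of $C(K)$ with $\bE[\norm{U}^2]<\infty$. Let $U_i$ be i.i.d.\ copies of $U$, and let $\xi_i$ be independent Rademacher variables. Put
\begin{equation*}
S_n(U)\coloneqq\frac1{\sqrt n}\sum_{i=1}^n(U_i-\bE[U]),\qquad \rad{U}\coloneqq\sup_n\bE\Bigl[\Bigl\lVert\frac1{\sqrt n}\sum_{i=1}^n\xi_iU_i\Bigr\rVert\Bigr].
\end{equation*}
The functional $\rad{\cdot}$ is a seminorm, possibly infinite. We say that $U$ satisfies the CLT if $S_n(U)$ converges in distribution. The first two lemmas collect known facts.

\begin{lemma}\label{lemma:seminorm}
(i) $\frac12\sup_n\bE[\norm{S_n(U)}]\le\rad{U}\le2\sup_n\bE[\norm{S_n(U)}]+\norm{\bE[U]}$. \\
(ii) $\rad{U}$ does not increase when $U$ is multiplied by the indicator of an event or replaced by a conditional expectation. \\
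(iii) $U$ satisfies the CLT if and only if it is a $\rad{\cdot}$-limit of square integrable elements with finite dimensional range. Hence the CLT is preserved by finite sums, $\rad{\cdot}$-limits, and conditional expectations. \\
(iv) For independent square integrable elements $U_1,\dots,U_n$ of a separable Banach space, $\bV[\norm{\sum_iU_i}]\le4\sum_i\bE[\norm{U_i}^2]$.
\end{lemma}

Parts (i) and (ii) follow from symmetrization, the contraction principle, and Jensen's inequality. Part (iii) is Pisier's approximation criterion \citep[Section 10.1]{Ledoux-1991}, and part (iv) is Theorem 2.1 of \citet{deAcosta-1981}.

\begin{lemma}\label{lemma:stationary}
The following hold with an absolute constant $C$. \\
(i) If a centered complex-valued Gaussian process $\Gamma$ on a compact interval $S$ satisfies $\bE[\abs{\Gamma(s)-\Gamma(t)}^2]\ge e_\kappa^2(s,t)$, then $\cE(\kappa,S)\le C\,\bE[\sup_{s,t\in S}\abs{\Gamma(s)-\Gamma(t)}]$. \\
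(ii) $\cE(\sum_k\kappa_k)\le C\sum_k\cE(\kappa_k)$. \\
(iii) If $\kappa$ is a random measure with finite mean measure, then $\bE[\cE(\kappa)]\le C\,\cE(\bE[\kappa])$.
\end{lemma}

These facts belong to the theory of Dudley, Fernique, Marcus and Pisier; see \citet{Marcus-Pisier-1981} and Chapter 13 of \citet{Ledoux-1991}. Part (i) combines the Sudakov--Fernique comparison with Fernique's lower bound for stationary processes, after rescaling $S$ to $[-1,1]$. Part (ii) holds because $\cE(\kappa)$ is equivalent to the expected supremum norm of the stationary process with spectral measure $\kappa$. Part (iii) is Fernique's concavity inequality. Here and below, Gaussian comparisons are applied to the real process $\re\Gamma+\im\Gamma'$, where $\Gamma'$ is an independent copy. This process has the same $L^2$ increments as $\Gamma$.

It is convenient to undo the centering of $W$. Let $G\coloneqq W+gm$, where $g$ is an independent standard normal variable. Then
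\begin{equation}\label{uncentered}
\bE[\abs{G(\lambda)-G(\lambda')}^2]=\bE[\abs{Z(\lambda)-Z(\lambda')}^2].
\end{equation}
Since $m$ is continuous, $G$ is bounded or continuous exactly when $W$ is. By the Gaussian zero-one law and integrability theorem, either $\bE[\norm{G}]<\infty$ or $\norm{G}=\infty$ almost surely.

Let $f_\lambda(x)\coloneqq e^{\lambda\cdot x-h(x)}$, so that $\abs{f_\lambda}\le1$ for $\lambda\in K$. A \emph{weighted point} is a random pair $(\Phi,X)$ in $[0,\infty)\times\R^d$ with $\bE[\Phi^2]<\infty$. Its \emph{measure} is $\rho=\bE[\Phi^2\delta_X]$, and its \emph{transform} is $U(\lambda)=\Phi f_\lambda(X)$. The next lemma reduces a family to one weighted point. The point is chosen as in the spine construction of \citet{Lyons-1997}.

\begin{lemma}\label{lemma:one_point}
(i) The transform $U$ of a weighted point satisfies the CLT if $\rad{U\bI_{\{\abs{X}>v\}}}\to0$ as $v\to\infty$. \\
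(ii) Under \ref{H1} there is a weighted point with measure $\nu$ whose transform satisfies $\bE[U\mid Y]=Z$. The CLT for $U$ implies the CLT for $Z$.
\end{lemma}

\begin{proof}
The function $U\bI_{\{\abs{X}\le v\}}$ is Lipschitz on $K$ with the square integrable constant $v\Phi$. It satisfies the CLT by the theorem of \citet{Jain-1975}, so (i) follows from Lemma \ref{lemma:seminorm} (iii). For (ii), take $\Phi=F$ and, given the family, let $X=X_j$ with probability $e^{h(X_j)}/F$. The last claim is again Lemma \ref{lemma:seminorm} (iii).
\end{proof}

For $0\le\sigma\le T$ let $D(\sigma,T)\coloneqq\{z\in\bbC:\sigma\le\re z\le T,\ \abs{\im z}\le T\}$.

\begin{lemma}\label{lemma:box}
Let $(\Phi_i,X_i)$ be i.i.d.\ weighted points with $X_i\ge0$ and measure $\rho$. Put $\bar\rho(u)=\rho((u,\infty))$ and $\Xi_n(z)=n^{-1/2}\sum_{i=1}^n\xi_i\Phi_ie^{-zX_i}$. Then, with an absolute constant,
\begin{equation*}
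\bE\Bigl[\sup_{D(\sigma,T)}\abs{\Xi_n}\Bigr]\le C\bigl(\rho(\R)^{1/2}+I_{\bar\rho}(\sigma,T)\bigr).
\end{equation*}
Moreover, for $\sigma\le\sigma'\le T$ with $\sigma'>0$,
\begin{equation}\label{subadditive}
I_{\bar\rho}(\sigma,T)\le I_{\bar\rho}(\sigma',T)+I_{\bar\rho}(\sigma,\sigma').
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge0$ choose a $Te^{-2^{j+1}}$-net $D_j$ of $D(\sigma,T)$ with $\log\abs{D_j}\le C2^j$. Link each $z\in D_{j+1}$ to a nearest $z'\in D_j$. Since $xe^{-\sigma x}\le\min(x,1/\sigma)$,
\begin{equation*}
\abs{e^{-zx}-e^{-z'x}}\le e^{-2^j}+2\,\bI_{\{\min(x,1/\sigma)>e^{2^j}/T\}}.
\end{equation*}
Apply the subgaussian maximal inequality conditionally on the weighted points, and then Jensen's inequality. The expected largest increment of $\Xi_n$ along these links is at most
\begin{equation*}
C2^{j/2}\Bigl(e^{-2^j}\rho(\R)^{1/2}+\sqrt{\bar\rho(e^{2^j}/T)}\;\bI_{\{2^j<\log(T/\sigma)\}}\Bigr).
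\end{equation*}
The net $D_0$ contributes $C\rho(\R)^{1/2}$. Sum over $j$, comparing the second term with the integral over $2^{(j-1)/2}\le s\le2^{j/2}$. This gives the first claim.

For \eqref{subadditive}, split the integral at $s_0=\sqrt{\log(T/\sigma')}$. In the second part write $s=s_0+s'$. Then $s'\le\sqrt{\log(\sigma'/\sigma)}$ and $e^{s^2}/T\ge e^{s'^2}/\sigma'$.
\end{proof}

The counterexamples in Theorems \ref{theorem:sets} and \ref{theorem:tails} come from the following construction.

\begin{lemma}\label{lemma:realization}
For every finite non-zero measure $\rho$ on $\R^d$ there is a point process satisfying \ref{H1} such that $\nu\le C\rho$ and
\begin{equation}\label{realization}
\bE[\abs{G(\lambda)-G(\lambda')}^2]\ge c\int\abs{f_\lambda-f_{\lambda'}}^2\,d\rho,\qquad\lambda,\lambda'\in K.
\end{equation}
If $0\in K$, it can be chosen mixed binomial with any offspring law of finite variance.
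\end{lemma}

\begin{proof}
Let $l(x)=\lceil e^{-h(x)}\rceil$, so that $le^h\ge1$. Let $X$ have law proportional to $(le^h)^{-2}\rho$, and put $Y=l(X)\delta_X$. Then $\nu=c\rho$, and \eqref{realization} holds with equality by \eqref{uncentered}.

If $0\in K$, then $h\ge0$ and $l\equiv1$. Take i.i.d.\ displacements distributed as $X$ and independent of $L$. For every complex function $\phi$ with $\phi(X)$ square integrable,
\begin{equation*}
\bE\Bigl[\Bigl\lvert\sum_{j=1}^L\phi(X_j)\Bigr\rvert^2\Bigr]=\bE[L]\,\bE[\abs{\phi(X)}^2]+\bE[L(L-1)]\,\abs{\bE[\phi(X)]}^2,
\end{equation*}
which gives \eqref{realization}. Similarly, since $e^h\le e^{2h}$,
\begin{equation*}
\nu=\bE[L]\,\bE[e^{2h(X)}\delta_X]+\bE[L(L-1)]\,\bE[e^{h(X)}]\,\bE[e^{h(X)}\delta_X]\le C\rho.\qedhere
\end{equation*}
\end{proof}

\section{Proofs of main results}
\label{section:proofs_of_main_results}

\begin{proof}[Proof of Theorem \ref{theorem:sets}]
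\emph{Sufficiency.} Let $A=\sup_xA_K(x)<\infty$. We show that $\{f_\lambda:\lambda\in K\}$ has polynomial covering numbers in $L^2(Q)$, uniformly over probability measures $Q$. Constants may depend on $A$ and $d$.

Fix $0<\epsilon<1/e$ and $x\in\R^d$, and put $\ell=\log(1/\epsilon)$. Apply \eqref{covering_condition} at $x/\ell$. It shows that the numbers $\lambda\cdot x$ with $\lambda\in K$ and $\re(\lambda\cdot x)\ge h(x)-\ell$ lie in $A$ discs of radius $\ell$. Consider the line $\re z=h(x)-\ell$, together with those lines of the square grid of mesh $\epsilon$ that pass within $\epsilon$ of one of these discs. There are at most $C\epsilon^{-2}$ lines.

Suppose that $\lambda,\lambda'\in K$ and that $\lambda\cdot x$ and $\lambda'\cdot x$ have the same position relative to each line. Then either $\abs{f_\lambda(x)}$ and $\abs{f_{\lambda'}(x)}$ are both at most $\epsilon$, or the two numbers lie in the same closed grid square. The exponential is $1$-Lipschitz on the left half-plane, so in both cases
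\begin{equation}\label{same_cell}
\abs{f_\lambda(x)-f_{\lambda'}(x)}\le2\epsilon.
\end{equation}
Each position is the sign of an affine function of $\lambda\in\R^{2d}$, and $p$ such functions have at most $Cp^{2d}$ sign patterns. Hence any $k$ points divide $K$ into at most $C(k\epsilon^{-2})^{2d}$ classes, within each of which \eqref{same_cell} holds at all $k$ points.

We now use the sampling argument of \citet{Dudley-1978}. Suppose that $M\ge2$ of the functions $f_\lambda$ are $3\epsilon$-separated in $L^2(Q)$. They are bounded by one, so any two differ by more than $2\epsilon$ on a set of $Q$-measure at least $\epsilon^2$. Draw $k=\lceil2\epsilon^{-2}\log M\rceil$ independent points from $Q$. Since $\binom M2e^{-k\epsilon^2}<1$, with positive probability every pair violates \eqref{same_cell} at some point. Thus $M\le C(\epsilon^{-4}\log M)^{2d}$, and so $M\le C\epsilon^{-16d}$.

By changing the measure with density proportional to $y^2$, the class $\{(y,x)\mapsto yf_\lambda(x)\}$ on $[0,\infty)\times\R^d$ obeys the same uniform bound relative to its envelope $y$. It is continuously parametrized by $K$, hence measurable. Apply the uniform entropy CLT \citep[Theorem 2.5.2]{vdVaart-1996} to its real and imaginary parts. It shows that the transform of every weighted point satisfies the CLT. Lemma \ref{lemma:one_point} (ii) gives the CLT for $Z$.

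\emph{Necessity.} Suppose that \eqref{covering_condition} fails. Choose $x_k$ such that the set \eqref{cap} at $x_k$ contains $M_k\ge\exp(8^k)$ points at mutual distance at least one. If $z,z'$ have real parts in $[-1,0]$ and $\abs{z-z'}\ge1$, then
\begin{equation*}
\int_0^1\abs{e^{uz}-e^{uz'}}^2\,du\ge e^{-2}\int_0^1\abs{e^{u(z-z')}-1}^2\,du\ge c.
\end{equation*}
Indeed, the last integral is a continuous positive function of $z-z'$, and its lower limit as $\abs{\im(z-z')}\to\infty$ is at least one.

Let $\rho_k$ be the image of the uniform law on $[0,1]$ under $u\mapsto ux_k$, and let $\rho=\sum_{k\ge1}2^{-k}\rho_k$. We have $f_\lambda(ux_k)=e^{uz}$ with $z=\lambda\cdot x_k-h(x_k)$. So $M_k$ of the functions $f_\lambda$ are $c2^{-k/2}$-separated in $L^2(\rho)$. For the point process of Lemma \ref{lemma:realization}, Sudakov's inequality gives
\begin{equation*}
\bE[\norm{G}]\ge c2^{-k/2}\sqrt{\log M_k}\ge c2^k\quad\text{for all }k.
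\end{equation*}
Hence $W$ is almost surely unbounded on a countable subset of $K$. Convergence of the finite dimensional distributions now yields $\norm{W_n}\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:tails}]
\emph{Sufficiency.} Here $h(x)=R\abs{x}$. On each half-line the functions $f_\lambda$ are the functions $e^{-z\abs{x}}$ with $z\in R-K$. In the notation of Lemma \ref{lemma:box}, we prove that
\begin{equation}\label{key_bound}
\bE\Bigl[\sup_{R-K}\abs{\Xi_n}\Bigr]\le C\bigl(\rho(\R)^{1/2}+J(\bar\rho)\bigr),
\end{equation}
with $C$ depending only on $K$. To see that this suffices, take $(\Phi,X)$ from Lemma \ref{lemma:one_point} (ii), and apply \eqref{key_bound} to $(\Phi\bI_{\{\pm X>v\}},\abs{X})$. These weighted points have $\rho(\R)\le C\tau(v)$ and $\bar\rho\le C(\tau\wedge\tau(v))$. By \eqref{tail_condition}, Lemma \ref{lemma:one_point} applies.

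Put $T=2R+w(R)$, so that $R-K\subset D(0,T)$. Suppose first that $w(0)>0$. Since $I_{\bar\rho}(\sigma,\cdot)$ is non-decreasing, $I_{\bar\rho}(0,w(0))\le J(\bar\rho)$. Also $I_{\bar\rho}(w(0),T)\le C\rho(\R)^{1/2}$. So \eqref{key_bound} follows from Lemma \ref{lemma:box}.

Now suppose that $w(0)=0$. Set $\sigma_0=R$, and use continuity to choose $\sigma_{k+1}\in(0,\sigma_k/2]$ with
\begin{equation*}
\max(w(\sigma_{k+1}),2\sigma_{k+1})=\sigma_k.
\end{equation*}
Whichever term attains the maximum, $I_{\bar\rho}(\sigma_{k+1},\sigma_k)\le J(\bar\rho)+\rho(\R)^{1/2}$. For $k\ge1$, a point $z\in R-K$ with $\sigma_{k+1}\le\re z\le\sigma_k$ lies in $B_k\coloneqq D(\sigma_{k+1},\sigma_{k-1})$. By Lemma \ref{lemma:box} and \eqref{subadditive},
\begin{equation}\label{one_box}
\bE\Bigl[\sup_{B_k}\abs{\Xi_n}\Bigr]\le C\bigl(\rho(\R)^{1/2}+J(\bar\rho)\bigr).
\end{equation}
The rest of $R-K$ lies in $\{0\}\cup D(\sigma_1,T)$ and contributes at most $C\rho(\R)^{1/2}$.

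It remains to take the supremum over $k$ without loss. Let
\begin{equation*}
P_k=\frac1{\sqrt n}\sum_{i=1}^n\xi_i\Phi_i\bI_{\{X_i\le1/\sigma_{k-1}\}},\qquad M_k=\sup_{z\in B_k}\abs{\Xi_n(z)-P_k}.
\end{equation*}
Given the weighted points, the $P_k$ are partial sums of one Rademacher series. L\'evy's inequality gives $\bE[\sup_k\abs{P_k}]\le2\rho(\R)^{1/2}$. For $z\in B_k$ we have
\begin{equation*}
\abs{e^{-zx}-\bI_{\{x\le1/\sigma_{k-1}\}}}\le\psi_k(x)\coloneqq2\min\Bigl(\sigma_{k-1}x,\,1,\,\frac1{\sigma_{k+1}x}\Bigr).
\end{equation*}
Since $\sigma_{k+1}\le\sigma_k/2$, we have $\sum_k\psi_k^2\le C$. Lemma \ref{lemma:seminorm} (iv) yields $\sum_k\bV[M_k]\le4\sum_k\int\psi_k^2\,d\rho\le C\rho(\R)$. Therefore
\begin{equation*}
\bE[\sup_kM_k]\le\sup_k\bE[M_k]+\Bigl(\sum_k\bV[M_k]\Bigr)^{1/2}\le\sup_k\bE[M_k]+C\rho(\R)^{1/2}.
\end{equation*}
Together with \eqref{one_box} and the bound on the $P_k$, this proves \eqref{key_bound}.

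\emph{Necessity.} If \eqref{tail_condition} fails, there is $c_0>0$ with $J(\tau\wedge\epsilon)>c_0$ for all $\epsilon>0$. Starting from $\epsilon_1=1$, choose recursively a new sequence $\sigma_k\in(0,R]$ and numbers $\epsilon_{k+1}$ such that, with $w_k=w(\sigma_k)$,
\begin{equation*}
I_{\tau\wedge\epsilon_k}(\sigma_k,w_k)>c_0,\qquad\epsilon_{k+1}=\tfrac12\min(\epsilon_k,\tau(1/\sigma_k)).
\end{equation*}
Let $\tau_k=(\tau\wedge\epsilon_k)\bI_{[0,1/\sigma_k)}$. Then $\sum_k\tau_k\le2\tau$. Indeed, if $k$ is the first index with $u<1/\sigma_k$, the later terms sum to at most $2\epsilon_{k+1}\le\tau(u)$.

Let $\eta_k$ be the measure on $(0,1/\sigma_k]$ with tail function $\tau_k$. Let $\rho_k$ be the image under $(v,u)\mapsto vu$ of the product of $\eta_k$ and the uniform law on $[0,1]$. The measure $\rho=\sum_k\rho_k$ is finite and has tail at most $2\tau$. Lemma \ref{lemma:realization} provides a mixed binomial process satisfying \ref{H1}, \eqref{realization}, and $\nu(\abs{x}>u)=O(\tau(u))$.

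Consider $\Gamma_k(t)=G(R-\sigma_k+\ii t)$ for $0\le t\le w_k$. Since $e^{-\sigma_kx}\ge1/e$ on the support of $\rho_k$, the $L^2$ increments of $\Gamma_k$ are at least $c\,e_{\rho_k}$, with $c$ independent of $k$. For $y=\abs{t-t'}>0$,
\begin{equation*}
e_{\rho_k}^2(t,t')=2\int\Bigl(1-\frac{\sin(yv)}{yv}\Bigr)\eta_k(dv)\ge2(1-\sin1)\,\tau_k(1/y).
\end{equation*}
Fix $0<\delta<1$ and put $s_\delta=\sqrt{\log(1/\delta)}$. For $s\ge s_\delta$, the grid of mesh $w_ke^{-s^2}$ in $[0,\delta w_k]$ has at least $\delta e^{s^2}$ points. Hence
\begin{equation*}
\sqrt{\log N([0,\delta w_k],e_{\rho_k},\epsilon)}\ge s-s_\delta\quad\text{whenever }\epsilon<c\sqrt{\tau_k(e^{s^2}/w_k)}.
\end{equation*}
Integrating, we obtain
\begin{equation*}
\cE(\rho_k,[0,\delta w_k])\ge c\int_{s_\delta}^\infty\sqrt{\tau_k(e^{s^2}/w_k)}\,ds\ge c\,(c_0-s_\delta\sqrt{\epsilon_k}).
\end{equation*}
Apply Lemma \ref{lemma:stationary} (i) and let $k\to\infty$. The expected modulus of continuity of $G$ at distance $\delta w(R)$ is bounded below by a positive constant independent of $\delta$. A continuous Gaussian process has an integrable supremum, so its expected modulus tends to zero. Thus $W$ has no continuous version.
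\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:rectangles}]
(i) We first show that the transform $U$ of any weighted point with measure $\rho$ satisfies
\begin{equation}\label{rectangle_bound}
\rad{U}\le C\,\cE(\rho).
\end{equation}
On each half-line, $f_{\theta+\ii t}(x)=e^{-\sigma\abs{x}}e^{\ii tx}$ for some $\sigma\ge0$. The factor $e^{-\sigma\abs{x}}$ is a mixture of the indicators $\bI_{\{\abs{x}\le v\}}$, $0\le v\le\infty$. Condition on $n$ weighted points, and order those on the half-line by $\abs{X_i}$. L\'evy's inequality removes the supremum over $v$, and hence over $\theta$, at the cost of a factor two. Dudley's inequality bounds the remaining expected supremum over $t$ by $C\,\cE(\rho_n)$, where $\rho_n=n^{-1}\sum_i\Phi_i^2\delta_{X_i}$. Lemma \ref{lemma:stationary} (iii) gives \eqref{rectangle_bound}.

If $\cE(\rho)<\infty$, then $\cE(\bI_{\{\abs{x}>v\}}\rho)\to0$ by dominated convergence. So $U$ satisfies the CLT by \eqref{rectangle_bound} and Lemma \ref{lemma:one_point} (i). Part (i) now follows from Lemma \ref{lemma:one_point} (ii).

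(ii) Fix $\theta\in\{a,b\}$. Let $X^\circ$ be a displacement chosen uniformly from $Y$, and let $\mathcal H$ be the complex $L^2$ space of the pair $(Y,X^\circ)$. Take two independent real isonormal processes $B_1,B_2$, extend them complex linearly to $\mathcal H$, and put $B=(B_1+\ii B_2)/\sqrt2$. Then
\begin{equation*}
\bE[B(\phi)\overline{B(\psi)}]=\bE[\phi\bar\psi],\qquad\bE[B(\phi)B(\psi)]=0.
\end{equation*}
So the law of $B$ is invariant under unitary maps of $\mathcal H$. Multiplication by $e^{\ii sX^\circ}$ is unitary. Therefore the processes
\begin{equation*}
G_s(u)\coloneqq B\bigl(e^{\ii sX^\circ}Z(\theta+\ii u)\bigr),\qquad\abs{u}\le1,
\end{equation*}
have the same law for all $s\in\R$. Each of $B_1(Z(\cdot))$ and $B_2(Z(\cdot))$ has the law of $G$. Thus the expected maximum of $\abs{G_s}$ over any finite set is at most $\sqrt2\,\bE[\norm{G}]$, which is finite by assumption.

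Let $\varphi(u)=(1-\abs{u})_+$. Its Fourier transform $\hat\varphi$ is non-negative and $\hat\varphi(0)=1$. Hence
\begin{equation*}
\zeta\coloneqq\int\varphi(u)e^{-\ii uX^\circ}Z(\theta+\ii u)\,du=\sum_{j=1}^Le^{\theta X_j}\hat\varphi(X_j-X^\circ)\ge e^{\theta X^\circ}.
\end{equation*}
For $\abs{t}\le1$ define $\Gamma(t)\coloneqq B(\zeta e^{\ii tX^\circ})$. Its $L^2$ increments are at least $e_\kappa$, where $\kappa=e^{2\theta x}\mu^\circ(dx)$. On the other hand, the substitution $u=t-s$ gives, as an integral in $L^2$,
\begin{equation*}
\Gamma(t)=\int_{-2}^2\varphi(t-s)\,G_s(t-s)\,ds,
\end{equation*}
where the integrand is zero for $\abs{t-s}>1$. By the triangle inequality, the expected maximum of $\abs{\Gamma}$ over any finite set is at most $4\sqrt2\,\bE[\norm{G}]$. Lemma \ref{lemma:stationary} (i) gives $\cE(\kappa)<\infty$. Since $e^{2h(x)}\le e^{2ax}+e^{2bx}$, Lemma \ref{lemma:stationary} (ii) completes the proof of (ii).

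(iii) Suppose that $L\le l$. The CLT implies that $W$ is bounded. If $W$ is bounded, then $\cE(e^{2h}\mu)<\infty$ by (ii), because $\mu\le l\mu^\circ$. Finally, suppose that $\cE(e^{2h}\mu)<\infty$, and set $X_j=0$ for $j>L$. Then $Z$ is the sum of the transforms of the $l$ weighted points $(e^{h(X_j)}\bI_{\{j\le L\}},X_j)$. Each has measure at most $e^{2h}\mu$, so its transform satisfies the CLT by the proof of (i). Lemma \ref{lemma:seminorm} (iii) gives the CLT for the sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:example}]
Constants may depend on $r$. Since $\bE[L^2]<\infty$, we can choose an increasing sequence $l_k\ge r$ with $p_k\coloneqq\bP(L=l_k)>0$ and
\begin{equation*}
p_kl_k^2\le4^{-k},\qquad l_k/\log l_k\ge16^k.
\end{equation*}
Put $H_k=4^{-k}/(p_kl_k)$, so that $H_k\ge l_k$. Choose a prime $Q_k$ with $H_k\le\log Q_k\le2H_k$. In particular, $Q_k>l_k$.

If $L$ is none of the $l_k$, all displacements are zero in both processes. Given $L=l_k$, the displacements of $Y$ are independent and uniform on $2\pi\{0,\dots,Q_k-1\}$. Those of $Y'$ are
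\begin{equation*}
X_j'=2\pi\bigl((A_0+A_1j+\dots+A_{r-1}j^{r-1})\bmod Q_k\bigr),\qquad j=1,\dots,l_k,
\end{equation*}
where the coefficients $A_s$ are independent and uniform modulo $Q_k$. This is the construction of $r$-wise independent variables due to \citet{Joffe-1974}. Vandermonde matrices with distinct nodes are invertible modulo $Q_k$, so any $r$ of the $X_j'$ are independent and uniform. This proves (i).

For (ii), let $U_k=Z\bI_{\{L=l_k\}}$. Clearly $\rad{\bE[U_k\mid L]}\le l_k\sqrt{p_k}\le2^{-k}$. Consider the Rademacher sum of $n$ copies of $U_k-\bE[U_k\mid L]$, and condition on the signs and the family sizes. If $q$ families have size $l_k$, this sum consists of $ql_k$ independent centered terms bounded by two. It is a trigonometric polynomial in $t$ of period one and degree less than $Q_k$. By Bernstein's inequality, its supremum is at most twice its maximum over $CQ_k$ equally spaced points. Hoeffding's inequality bounds the expectation of this maximum by $C\sqrt{ql_k\log Q_k}$. Since $\bE[q]=np_k$,
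\begin{equation*}
\rad{U_k}\le2^{-k}+C\sqrt{p_kl_kH_k}\le C2^{-k}.
\end{equation*}
Each $U_k$ has finite dimensional range, and so does $Z-\sum_kU_k$. Lemma \ref{lemma:seminorm} (iii) proves (ii).

For (iii), let $Z'$ be the transform of $Y'$, and let $U_k'=\re Z'\,\bI_{\{L=l_k\}}$. Put
\begin{equation*}
M_k=8rl_k^{r-1},\qquad q_k=\frac{H_k}{4r\log M_k},\qquad n=\lceil q_k/p_k\rceil.
\end{equation*}
Since $q_k\ge c\,l_k/\log l_k\to\infty$, the number $q$ of families of size $l_k$ among the first $n$ lies in $[q_k/2,2q_k]$ with probability tending to one. On this event $M_k^{rq}\le e^{H_k/2}<Q_k$.

These $q$ families have $rq$ coefficients in total. Divide $[0,1)^{rq}$ into cubes of side $1/M_k$. By the pigeonhole principle, there is $u\in\{1,\dots,Q_k-1\}$ such that $uA/Q_k$ is within $1/M_k$ of an integer for every one of these coefficients $A$. Take $t=u/Q_k$. For every displacement $X_j'$ in these families, $tX_j'/(2\pi)$ is then within $rl_k^{r-1}/M_k=1/8$ of an integer, so $\cos(tX_j')\ge1/2$. However, the function $\bE[U_k']$ vanishes at every point $\ii u/Q_k$ with $1\le u<Q_k$. Thus, for large $k$,
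\begin{equation*}
\bE[\norm{S_n(U_k')}]\ge c\,\frac{q_kl_k}{\sqrt n}\ge c\,l_k\sqrt{q_kp_k}\ge c\,2^{-k}\sqrt{\frac{l_k}{\log l_k}}\ge c\,2^k.
\end{equation*}
Lemma \ref{lemma:seminorm} (i) and (ii) give $\rad{\re Z'}=\infty$, and hence $\sup_n\bE[\norm{S_n(\re Z')}]=\infty$. By Lemma \ref{lemma:seminorm} (iv), the variance of $\norm{S_n(\re Z')}$ is at most $16\,\bE[L^2]$. Chebyshev's inequality proves (iii).
\end{proof}

\section{Proofs of other results}
\label{section:proofs_of_other_results}

\begin{proof}[Proof of Corollary \ref{corollary:shapes}]
Put $\ell(\sigma)=\log_+(w(\sigma)/\sigma)$. By monotonicity of $\tau$,
\begin{equation*}
\ell(\sigma)\min(\tau(1/\sigma),\epsilon)\le I_{\tau\wedge\epsilon}^2(\sigma,w(\sigma))\le\ell(\sigma)\min(\tau(1/w(\sigma)),\epsilon).
\end{equation*}
In case (i), $\ell$ is bounded, so $J(\tau\wedge\epsilon)\le C\sqrt\epsilon$. In case (ii), $\ell$ is bounded on each interval $[\sigma_0,R]$ with $\sigma_0>0$, and $\ell(\sigma)\asymp\log(1/\sigma)\asymp\log(1/w(\sigma))$ as $\sigma\to0$. Hence $\lim_{\epsilon\to0^+}J^2(\tau\wedge\epsilon)$ is comparable to $\limsup_{u\to\infty}\tau(u)\log u$.

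In case (iii), $J(\tau\wedge\epsilon)$ lies between $I_{\tau\wedge\epsilon}(0,w(0))$ and $I_{\tau\wedge\epsilon}(0,w(R))$. If the stated integral diverges, both are infinite. If it converges, both tend to zero with $\epsilon$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:tree}]
Given $\abs{V_j}=n$, the process $\hat W_j$ has the law of $W_n$, and $\abs{V_j}\to\infty$ almost surely. So $\hat W_j$ inherits from $W_n$ both finite dimensional convergence and, when it holds, convergence in $C(K)$.

Listed in breadth-first order, the families are i.i.d., because each vertex in the list is determined by the preceding families \citep[Lemma 1]{FV-2024}. In this order $\tilde W_j=W_{n_j}$. The ratio $n_j/\bE[L]^j$ converges almost surely to a positive finite limit. The random index CLT of \citet{Blum-1963} gives finite dimensional convergence of $\tilde W_j$ to $W$.

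Suppose that the CLT holds on $K$, and let $\omega_\delta$ denote the modulus of continuity. Tightness and Lemma \ref{lemma:seminorm} (iv) give $\sup_n\bE[\norm{W_n}^2]<\infty$. Hence $\sup_n\bE[\omega_\delta(W_n)]\to0$ as $\delta\to0$. Since $\sqrt n\,\omega_\delta(W_n)$ is a submartingale, for $\eta>0$ and $0<\beta<1$,
\begin{equation*}
\bP\Bigl(\max_{\beta N\le n\le N}\omega_\delta(W_n)>\eta\Bigr)\le\frac{\bE[\omega_\delta(W_N)]}{\eta\sqrt\beta}.
\end{equation*}
With probability arbitrarily close to one, $n_j$ lies in a deterministic range of this form with $\beta$ independent of $j$. So $\tilde W_j$ is tight. Finally, a limit in $C(K)$ of either sequence would be a continuous version of $W$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{proposition:entropy}]
The CLT over $\mathcal F$ fails by Theorem \ref{theorem:example} (iii). Let $\mu_n^v$ and $\mu^v$ be the restrictions of $\mu_n$ and $\mu$ to $(v,\infty)$. Then
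\begin{equation*}
e_{n,2}(\cos(s\,\cdot),\cos(t\,\cdot))\le v\,\mu_n(\R)^{1/2}\abs{s-t}+e_{\mu_n^v}(s,t),
\end{equation*}
and therefore
\begin{equation*}
N(\mathcal F,e_{n,2},4\epsilon)\le\bigl(1+v\,\mu_n(\R)^{1/2}/\epsilon\bigr)\,N([-1,1],e_{\mu_n^v},\epsilon).
\end{equation*}
For fixed $v$, the contribution of the first factor to \eqref{random_entropy} tends to zero with $\delta$, uniformly in $n$. By Lemma \ref{lemma:stationary} (iii), the second factor contributes at most $C\,\cE(\mu^v)$.

The families of size $l_k$ contribute to $\mu$ a measure $\kappa_k$ of mass $p_kl_k$ on $[0,2\pi Q_k]$. Since $e_{\kappa_k}(s,t)\le\sqrt{p_kl_k}\min(2,2\pi Q_k\abs{s-t})$, we have $\cE(\kappa_k)\le C\sqrt{p_kl_kH_k}=C2^{-k}$. Lemma \ref{lemma:stationary} (ii) gives $\cE(\mu^v)\le C\sum_{k:\,2\pi Q_k>v}2^{-k}$, which tends to zero as $v\to\infty$.
\end{proof}

\section{Concluding remarks}
\label{section:concluding_remarks}

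For real parameters, bounded displacements can be replaced by the moment condition \ref{H1}. For complex parameters this is possible exactly under \eqref{covering_condition}. Two questions remain open. Theorem \ref{theorem:tails} is sharp among tail bounds, but it does not characterize the individual point processes that satisfy the CLT on a disc. Also, for unbounded $L$, we do not know whether $\mu^\circ$ can be replaced by $\mu$ in the necessary condition of Theorem \ref{theorem:rectangles} (ii).

\end{document}
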